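# A SHORT PROOF OF ZORIN'S THEOREM ON σ-EQUIVALENT FUNCTIONAL SIGNATURES

Claude

*Autonomous unpublished manuscript*

UDC 519.2

*We give a short self-contained proof that two admissible functional signatures, both satisfying Rudakov's completeness condition and having no stationary pairs, have the same symmetry group exactly when they are related, up to renaming of labels, by Zorin's three transformations.*

In the algebraic approach to classification [1], prior knowledge about objects and classes restricts the mappings that an algorithm may realize. Rudakov [2, 3] encodes homogeneity by a permutation group, and homogeneity combined with independence by a functional signature. Each signature determines a group. For admissible signatures that satisfy a completeness condition and have no stationary pairs, Zorin [4] showed that the group determines the signature up to three transformations, which reorder, halve, and double its tuples. We give a simpler proof of this theorem under the same hypotheses.

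The proof in [4] imports a lemma from [3], analyzes the sets of pairs with a common stabilizer, checks the admissibility axioms for each transformation, and compares two signatures in four cases. Two changes remove most of this work. First, we restate the hypotheses as two properties of partitions, so that admissibility of a transformed signature follows from invariance of the group. Second, we double tuples for as long as possible before comparing the signatures, after which one fixed-point argument suffices. No earlier result is assumed.

Several ingredients are due to others. The permutations $g_{xy}$ of Lemma 1 come from Rudakov's lemma, as quoted in [4]. The necessity part of Lemma 1 and the reordering argument of Lemma 3 appear in [4], as does the idea of using these permutations to detect two-element classes. The fixed-point principle in the last proof is familiar for automorphisms of strongly connected automata [5, 6]. We know of no earlier proof of the theorem besides [4]. Equivalence relations on signatures are also the subject of [7], whose text was not available to us.

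Let $S=\{1,\dots,q\}\times\{1,\dots,\ell\}$. Its elements, called pairs, will be denoted by single letters. A *functional signature* $\varphi$ assigns to each $x\in S$ a label $\lambda(x)$ and a tuple
$$T_x=(s(x,1),\dots,s(x,n_x))$$
of distinct elements of $S$, whose length depends only on the label. We write $S_x$ for the unordered set of entries of $T_x$, and use primes for the data of a second signature $\varphi'$. Signatures that differ only by a renaming of labels are identified. This convention is implicit in [4], where no transformation changes $\lambda$.

The signature is *admissible* if, for all $x,y$ and all indices for which the expressions are defined,

(1) $x\in S_x$;

(2) if $\lambda(x)=\lambda(y)$ and $s(x,k)=x$, then $s(y,k)=y$;

(3) if $\lambda(x)=\lambda(y)$, then $\lambda(s(x,k))=\lambda(s(y,k))$;

(4) if $y\in S_x$, then $S_y\subseteq S_x$;

(5) if $\lambda(x)=\lambda(y)$, then $s(s(x,k),r)=s(x,n)\iff s(s(y,k),r)=s(y,n)$.

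The completeness condition of [2] is

(6) if $S_x\subsetneq S_y$ for some $y$, then no pair other than $x$ has the label $\lambda(x)$.

Permutations act on tuples entry by entry. The group $\sigma_\varphi$ consists of the permutations $g$ of $S$ such that

(7) $\lambda(gx)=\lambda(x)$ for all $x$;

(8) $gT_x=T_{gx}$ for all $x$.

Its orbits are the functional similarity classes, called simply *classes* below. A pair fixed by the whole group is *stationary*. Admissible signatures with the same group are *σ-equivalent*.

**Definition 1.** A signature is *reduced* if it is admissible, satisfies (6), and has no stationary pairs.

**LEMMA 1.** A signature $\varphi$ is reduced if and only if

(A) $x\in S_x$ for all $x$, and any two of the sets $S_x$ are equal or disjoint;

(B) the level sets of $\lambda$ are exactly the classes, and each has at least two elements.

In this case, for any $x,y$ in one class there is $g_{xy}\in\sigma_\varphi$ that takes $x$ to $y$ and fixes every pair outside $S_x\cup S_y$.

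**Proof.** 1. Let $\varphi$ be reduced. By (7), each level set of $\lambda$ is a union of classes, and so has at least two elements. Hence (6) excludes proper inclusions among the sets $S_x$, and by (4), $y\in S_x$ implies $S_y=S_x$. Together with (1), this gives (A).

For (B) and the last assertion, it remains to construct $g_{xy}$ whenever $\lambda(x)=\lambda(y)$. Define a bijection $f:S_x\to S_y$ by $f(s(x,k))=s(y,k)$. It takes $x$ to $y$ by (1) and (2), and preserves labels by (3). Let $u=s(x,k)$. By (4), each entry $s(u,r)$ equals some $s(x,n)$, and then (5) gives
$$s(fu,r)=s(y,n)=f(s(u,r)).$$
Thus $fT_u=T_{fu}$ for all $u\in S_x$. Let $g_{xy}$ be $f$ on $S_x$, $f^{-1}$ on $S_y$ if $S_y\ne S_x$, and the identity elsewhere. By (A), these parts of $S$ are disjoint and each contains the tuples of its own elements. So $g_{xy}$ is a permutation satisfying (7) and (8).

2. Conversely, (A) implies (1), (4), and (6), and (B) excludes stationary pairs. If $\lambda(x)=\lambda(y)$, then by (B) some $g\in\sigma_\varphi$ takes $x$ to $y$. By (8), it takes $s(x,k)$ to $s(y,k)$ and $s(s(x,k),r)$ to $s(s(y,k),r)$. Since $g$ is injective and preserves labels, (2), (3), and (5) follow. Q.E.D.

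For a reduced signature the sets $S_x$ therefore partition $S$. We call them *cells*.

Suppose that $\{a,b\}$ is a two-element class of a reduced signature, and put $w=S_a\cup S_b$. By (8), an element of $\sigma_\varphi$ either fixes $a$ and $b$, and then fixes $w$ pointwise, or exchanges them, and then exchanges $T_a$ and $T_b$ entry by entry. All elements of the second kind thus induce the same involution $x\mapsto\bar x$ of $w$. As no pair is stationary, $w$ is a union of two-element classes $\{x,\bar x\}$, and (8) gives

(9) $T_{\bar x}=\overline{T_x}$ for all $x\in w$.

(The set $w$ is the *block* of $a$ in the sense of [4], that is, the set of pairs with the same stabilizer as $a$. Indeed, the elements of $w$ have this stabilizer, while $g_{ab}$ moves $a$ and fixes every pair outside $w$.)

We now recall the transformations of [4]. They apply to reduced signatures and leave unchanged the labels and all tuples not mentioned. Concatenation is written $\|$.

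**1.** Reorder the tuples of all elements of one class by the same permutation of positions.

**2a.** Let $\{a,b\}$ be a two-element class with $S_a=S_b=w$. Choose a tuple $K$ consisting of one element from each class in $w$. Using transformation 1, arrange that $T_x=K\|\bar K$ for each $x$ in $K$; by (9), $T_{\bar x}$ becomes $\bar K\|K$. Then keep the first halves: $T'_x=K$ and $T'_{\bar x}=\bar K$ for $x$ in $K$.

**2b.** Let $\{a,b\}$ be a two-element class with $S_a\ne S_b$, so that the involution exchanges the disjoint cells $S_a$ and $S_b$. Put $T'_x=T_x\|T_{\bar x}$ for all $x\in w$.

In 2a each pair lies in the retained half of its own tuple. This requirement is tacit in [4] and is forced by (1).

**Example 1.** Let $S=\{a,b,c,d\}$, with level sets $\{a,b\}$ and $\{c,d\}$, and let $T_a=T_c=(a,c)$, $T_b=T_d=(b,d)$. Transformation 2b gives the tuples $(a,c,b,d)$ and $(b,d,a,c)$. Transformation 2a with $K=(a,d)$ then gives $T_a=T_d=(a,d)$, $T_b=T_c=(b,c)$. The three signatures have different cells, but the group of each is generated by the permutation $(a\,b)(c\,d)$.

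**LEMMA 2.** Each transformation takes a reduced signature $\varphi$ to a reduced signature $\varphi'$ with the same group.

**Proof.** A transformation keeps the cells, splits one cell, or merges two, and every pair remains in its own tuple. So (A) is preserved. The labels do not change, so (B) is preserved if the group is. By Lemma 1, it is therefore enough to show that, for a permutation $g$ satisfying (7), condition (8) is the same for $\varphi$ and $\varphi'$. By (B), such a $g$ maps each class of $\varphi$ onto itself.

Transformation 1 applies the same reordering to both sides of $gT_x=T_{gx}$, giving an equivalent equation.

In 2b, and in the halving step of 2a, the two signatures agree outside $w$. For $x\in w$, one has tuples $U_x$ and the other has tuples $U_x\|U_{\bar x}$. Since $g$ preserves each class $\{x,\bar x\}$, it preserves $w$, and $\overline{gx}=g\bar x$. Hence (8) for the long tuple at $x$ reads
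$$gU_x\,\|\,gU_{\bar x}=U_{gx}\,\|\,U_{g\bar x},$$
which is exactly (8) for the short tuples at $x$ and $\bar x$. Q.E.D.

**LEMMA 3.** If reduced signatures $\varphi$ and $\varphi'$ have the same group and the same cells, then a sequence of transformations 1 takes $\varphi$ to $\varphi'$. Consequently, every application of 2b can be undone by transformations 2a and 1.

**Proof.** By (B), we may take $\lambda'=\lambda$. Choose one pair $x$ in each class. Since $S_x=S'_x$, we can reorder the tuples of this class so that $T_x=T'_x$. The group is unchanged by Lemma 2, and for each of its elements $g$,
$$T_{gx}=gT_x=gT'_x=T'_{gx}.$$
Thus all tuples agree.

If 2b has merged $S_a$ and $S_b$, then the original tuple $T_a$ consists of one element from each class in $w$. Transformation 2a with this tuple as $K$ restores the original cells. By Lemma 2 and the first assertion, transformations 1 then restore the original signature. Q.E.D.

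**THEOREM 1** (Zorin [4]). Let $\varphi$ and $\varphi'$ be admissible signatures that satisfy (6) and have no stationary pairs, with labels taken up to renaming. Then $\sigma_\varphi=\sigma_{\varphi'}$ if and only if a finite sequence of transformations 1, 2a, and 2b takes $\varphi$ to $\varphi'$.

**Proof.** Sufficiency is Lemma 2. For necessity, let $\sigma_\varphi=\sigma_{\varphi'}=\sigma$. Apply 2b to each signature for as long as possible. The process stops, because each step lowers the number of cells. These steps preserve the hypotheses and the group by Lemma 2, and can be undone by Lemma 3. We may therefore assume that 2b applies to neither signature. By Lemma 3, it remains to show that they have the same cells.

Suppose not. By symmetry, we may assume that there are pairs $x$ and $y\in S'_x\setminus S_x$. By (A), $x$ is an entry of $T'_y$. So by (8), *every element of $\sigma$ that fixes $y$ also fixes $x$.*

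Let $\gamma$ be the class of $x$, and let $z$ be any element of the nonempty set $\gamma\setminus\{x\}$. The permutation $g_{xz}$ given by Lemma 1 for $\varphi$ moves $x$, and hence moves $y$. Thus $y\in S_x\cup S_z$, and so $S_z=S_y\ne S_x$. Since $z$ was arbitrary,
$$\gamma\cap S_x=\{x\},\qquad \gamma\cap S_y=\gamma\setminus\{x\}.$$
But $g_{xz}$ preserves $\gamma$ and takes $S_x$ onto $S_z=S_y$, so it maps the first of these sets onto the second. Therefore $\gamma=\{x,z\}$ with $S_x\neq S_z$, and 2b applies to $\varphi$, contrary to our assumption. Q.E.D.

## LITERATURE CITED

1. Yu. I. Zhuravlev, "An algebraic approach to problems of recognition and classification," Probl. Kibern., No. 33, 5–68 (1978).
2. K. V. Rudakov, "Symmetric and functional constraints in the correction problem of heuristic classification algorithms," Kibernetika, No. 4 (1987); English translation: Cybernetics, 23, 528–533 (1987).
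3. K. V. Rudakov, On Some Classes of Classification Algorithms (General Results) [in Russian], VTs Akad. Nauk SSSR, Moscow (1980).
4. D. N. Zorin, "Relationship between homogeneity and independence constraints for classification algorithms," Kibernetika, No. 2, 108–112 (1991).
5. G. P. Weeg, "The structure of an automaton and its operation-preserving transformation group," J. ACM, 9, No. 3, 345–349 (1962).
6. A. C. Fleck, "Isomorphism groups of automata," J. ACM, 9, No. 4, 469–476 (1962).
7. D. A. Cherepnin, "Order and equivalence relations for functional signatures that are used in image processing and pattern recognition," Zh. Vychisl. Mat. Mat. Fiz., 35, No. 10, 1591–1599 (1995).
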